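\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cU}{\mathcal U}

\title{Estimation of low rank density matrices: exact minimax constants in Schatten norms, Bures distance and relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

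\begin{document}
\maketitle

\begin{abstract}
Let $\rho$ be an unknown $m\times m$ density matrix of rank at most $r$, observed through $n$ measurements of observables drawn uniformly from an orthonormal basis. Xia and Koltchinskii proved that a projected linear estimator of $\rho$ is minimax optimal up to logarithmic factors. We determine the minimax error up to a factor $1+o(1)$, as $m\to\infty$, for every loss in their theorem. Let $\Delta=\sigma m^{3/2}/\sqrt n\le1$, where $\sigma$ is the noise level ($\Delta=m/\sqrt n$ for Pauli measurements), and suppose that $k=r\wedge\lceil1/\Delta\rceil=o(m)$. The minimax error is $\Delta$ in the operator norm and $2(r\Delta\wedge1)$ in the nuclear norm, and an explicit variational formula gives it in the other Schatten norms. If $r\ge2$ and $\Delta\to0$, it is $(r-1)\Delta\wedge1$ in infidelity and $((r-1)\Delta\wedge1)\log(m/k)$ in relative entropy. In particular, for $r=o(m)$, trace distance $\eps$ takes $(1+o(1))r^2m^2/\eps^2$ random Pauli measurements. The upper bounds are attained by nonlinear eigenvalue shrinkage, and the lower bounds hold for all estimators with probability tending to one. The projected linear estimator can miss the optimum by a factor $1+\sqrt2$.
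\end{abstract}

\section{Introduction}

Let $\mathbb H_m$ be the space of Hermitian $m\times m$ matrices with inner product $\langle A,B\rangle=\tr(AB)$. The states of an $m$-level quantum system form the set
$$
\cS_m:=\{S\in\mathbb H_m:\ S\succcurlyeq0,\ \tr S=1\},
$$
and $\cS_{r,m}$ denotes the states of rank at most $r$. Fix an orthonormal basis $E_1,\dots,E_{m^2}$ of $\mathbb H_m$. In the trace regression model of quantum state tomography, the data are i.i.d.\ pairs $(X_t,Y_t)$, $t\le n$, where $X_t$ is uniform on this basis and
$$
\E(Y_t|X_t)=\langle\rho,X_t\rangle
$$
for an unknown $\rho\in\cS_{r,m}$. The main example is the measurement of random Pauli observables.

Low rank recovery in this model goes back to \cite{GLFBE}, and nuclear norm error bounds were proved in \cite{FGLE}. Koltchinskii and Xia \cite{KX} obtained minimax lower bounds for the Schatten norms, the Bures distance and the relative entropy. Xia and Koltchinskii \cite{XK} matched them up to logarithmic factors with the estimator
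\begin{equation}\label{hatZ}
\check\rho:=\pi_{\cS_m}(\hat Z),\qquad \hat Z:=\frac{m^2}{n}\sum_{t=1}^nY_tX_t,
\end{equation}
slightly modified in the case of relative entropy. Here $\pi_{\cS_m}$ is the Hilbert--Schmidt projection onto $\cS_m$. Further bounds of this kind are in \cite{Xia,GKKT,LoN}. The logarithm that comes from the matrix Bernstein inequality can now be avoided by means of the universality theorem of Brailovskaya and van Handel \cite{BvH}; sharp concentration inequalities of this type were applied to matrix completion in \cite{LW}. For a Clifford design, rates without logarithms appear in \cite{Zhao}. A claim that relative entropy does require a logarithm, for unrestricted measurements, is reported in \cite[Section 10.30.66]{Senge}. All these results concern orders of magnitude.

Less is known about constants. Lahiry and Nussbaum \cite{LaN} treat collective measurements in a fixed dimension. The asymptotic risk of projected least squares under the covariant measurement is computed in \cite{AKG}, and a Gaussian matrix description of tomographic errors is developed in \cite{KGN}. For a matrix of fixed rank in additive noise, the phase transition of outlying eigenvalues and eigenvectors \cite{BBP,Peche,BGN} leads to rules that are optimal among shrinkage estimators \cite{SN,GD17,DF}. Bayes mean squared errors for growing rank in Gaussian noise are studied in \cite{PBM}.

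The purpose of this paper is to replace the optimality up to logarithmic factors in \cite{XK} by an asymptotic equality. For every orthonormal basis, and for bounded or growing rank, we find the exact minimax error in all Schatten norms (Theorem \ref{th:schatten}) and in Bures distance and relative entropy (Theorem \ref{th:bures}). We also show that $\check\rho$ does not attain it (Proposition \ref{prop:check}).

The reduction of shrinkage to $2\times2$ blocks, and the resulting shrinkage functions, are taken from \cite{SN,GD17,DF}. The main new step is the lower bound. We prove that the part of each eigenvector of $\rho$ that is missed by the outlying eigenvectors of $\hat Z$ is asymptotically orthogonal to every data-dependent subspace of dimension $o(m)$ (Theorem \ref{th:hidden}). The proof uses the actual likelihood, which may be discrete, and needs no asymptotic equivalence with a Gaussian experiment.

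All limits are taken along a sequence of dimensions $m\to\infty$, and all parameters of the model may depend on $m$. We write w.h.p.\ for ``with probability tending to one''. For matrices, $o_P(1)$ refers to the operator norm. The inner product of $\mathbb C^m$ is linear in its first argument, and its norm is $|\cdot|$. For an orthogonal projection $Q$ we put $Q^\perp=I-Q$. Constants $C$ do not depend on $m$.

\section{Preliminaries}

\subsection{Distances between states}

The Schatten norm $\|A\|_p$ is the $\ell_p$-norm of the singular values of $A$. If $\rho\in\cS_{r,m}$ and $S\in\cS_m$, then $\rho-S$ has trace zero and at most $r$ positive eigenvalues. Hence
\begin{equation}\label{rank}
\|\rho-S\|_1=2\tr(\rho-S)_+\le2\bigl(r\|\rho-S\|_\infty\wedge1\bigr).
\end{equation}

For $A,B\succcurlyeq0$, let $F(A,B):=\tr\sqrt{A^{1/2}BA^{1/2}}$ and $H^2(A,B):=\tr A+\tr B-2F(A,B)$. The Bures distance $H$ is a metric, and
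\begin{equation}\label{bures}
H^2(A,B)=\min\bigl\{\|M-N\|_2^2:\ MM^*=A,\ NN^*=B\bigr\}\le\|A-B\|_1 .
\end{equation}
See \cite{BJL} for the equality; the last bound is the Powers--St\o rmer inequality. For states, the infidelity is $J:=1-F^2$ and the relative entropy is $K(\rho\|S):=\tr\rho(\log\rho-\log S)$. They satisfy $J\le H^2\le K$. If $P$ is a projection, $a=\tr(\rho P)$ and $a'=\tr(SP)$, then monotonicity under the measurement $\{P,P^\perp\}$ (see \cite{NC}) gives
\begin{equation}\label{measure}
F(\rho,S)\le\sqrt{1-a}+\sqrt{aa'},\qquad K(\rho\|S)\ge a\log(a/a')-a .
\end{equation}

\subsection{Measurement models}

Let $U:=\max_j\|E_j\|_\infty\in[m^{-1/2},1]$. One of the following two assumptions is in force throughout.

\begin{assumption}[Gaussian noise]\label{as:G}
$Y_t=\langle\rho,X_t\rangle+\xi_t$, where $\xi_t\sim N(0,\sigma^2)$ is independent of $X_t$. The level $\sigma$ is known, and $\omega:=(U/\sigma)\sqrt{\log(2m)/m}\to0$.
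\end{assumption}

\begin{assumption}[Binary response]\label{as:B}
$Y_t\in\{-U,U\}$. In this case we put $\sigma:=U$.
\end{assumption}

Pauli measurements satisfy Assumption \ref{as:B} with $U=m^{-1/2}$. Estimators take values in $\cS_m$ and may be randomized. The bounded response model of \cite{XK}, where one only knows that $|Y_t|\le U$, has the same minimax error as the binary model. Indeed, it contains the binary model, and it is reduced to it by unbiased random rounding of $Y_t$ to $\pm U$.

We work in the regime
\begin{equation}\label{regime}
\Delta:=\frac{\sigma m^{3/2}}{\sqrt n}\le1,\qquad k:=r\wedge\lceil1/\Delta\rceil=o(m).
\end{equation}
It includes all ranks $r=o(m)$, and all ranks $r\le m$ when $m\Delta\to\infty$. Note that $k\Delta\le2$ and, for large $m$, $n\ge U^2m^2\ge m$. We normalize the problem by writing
$$
Z:=\hat Z/\Delta=\Theta+W,\qquad \Theta:=\rho/\Delta=\sum_{i=1}^m\theta_iv_iv_i^*,
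$$
with $\theta_1\ge\dots\ge\theta_m\ge0$ and orthonormal $v_i$. For $\rho\in\cS_{r,m}$,
\begin{equation}\label{eff}
\sum_i(\theta_i\wedge1)\le k .
\end{equation}

\subsection{Known bounds}

Let $\bar\Delta:=\Delta\sqrt{\log(2m)}$. Theorems 4--6 of \cite{XK} give, w.h.p.,
$$
\|\check\rho-\rho\|_p\le C\bigl(r^{1/p}\bar\Delta\wedge\bar\Delta^{1-1/p}\wedge1\bigr),\qquad H^2(\check\rho,\rho)\le C(r\bar\Delta\wedge1).
$$
The relative entropy bound in that paper has one more logarithmic factor. We use two facts from \cite{XK}. The first is its Theorem 7:
\begin{equation}\label{proj}
\|A-\pi_{\cS_m}(A)\|_\infty=\min_{S\in\cS_m}\|A-S\|_\infty,\qquad A\in\mathbb H_m .
\end{equation}
The second is a consequence of the matrix Bernstein inequality, derived in the proof of its Theorem 4: w.h.p.,
\begin{equation}\label{design}
\Bigl\|\frac{m^2}n\sum_{t=1}^n\langle\rho,X_t\rangle X_t-\rho\Bigr\|_\infty\le C\Bigl(Um\sqrt{\frac{\log(2m)}n}+\frac{U^2m^2\log(2m)}n\Bigr).
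\end{equation}
We also need the spectrum universality theorem of \cite[Section 2.2.1]{BvH}.

\begin{theorem}[Brailovskaya and van Handel]\label{th:BvH}
Let $A\in\mathbb H_m$ be nonrandom. Let $W'$ be a sum of independent centered Hermitian matrices of operator norm at most $R$, and let $G$ be a centered Gaussian matrix with the same covariance as $W'$. Put $\nu^2=\|\E G^2\|_\infty$ and $\nu_*^2=\sup_{|x|=|y|=1}\E|\langle Gx,y\rangle|^2$. For any coupling and any $t\ge0$, with probability at least $1-me^{-t}$, the Hausdorff distance between the spectra $\spec(A+W')$ and $\spec(A+G)$ is at most
$$
C\bigl(\nu_*t^{1/2}+R^{1/3}\nu^{2/3}t^{2/3}+Rt\bigr),
$$
where $C$ is a universal constant.
\end{theorem}

\section{Main Results}

We say that a positive sequence $\cR$ is the \emph{exact minimax error} for a loss $\ell$ if, for every fixed $\eps>0$,
$$
\inf_{\tilde\rho}\sup_{\rho\in\cS_{r,m}}\PP_\rho\{\ell(\rho,\tilde\rho)>(1+\eps)\cR\}\to0,\qquad
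\inf_{\tilde\rho}\sup_{\rho\in\cS_{r,m}}\PP_\rho\{\ell(\rho,\tilde\rho)\ge(1-\eps)\cR\}\to1 .
$$

Call a continuous function $\eta$ on $[1,\infty)$ a \emph{shrinker} if $\eta(1)=0$, $0\le\eta(\theta)\le\theta$, and $\theta-\eta(\theta)$ has a finite limit at infinity. Define $f_\eta$ by $f_\eta(z):=0$ for $z\le2$ and $f_\eta(\theta+1/\theta):=\eta(\theta)$ for $\theta\ge1$. We insert one step into \eqref{hatZ}:
$$
\hat\rho_\eta:=\pi_{\cS_m}\bigl(\Delta f_\eta(\hat Z/\Delta)\bigr).
$$
For $\theta\ge1$, put $s=1/\theta$, $c=\sqrt{1-s^2}$ and
\begin{equation}\label{block}
M(\theta,\eta):=\theta\begin{pmatrix}c^2&cs\\cs&s^2\end{pmatrix}-\begin{pmatrix}\eta&0\\0&0\end{pmatrix}
=\begin{pmatrix}\theta-s-\eta&c\\c&s\end{pmatrix}.
\end{equation}
This matrix has trace $\theta-\eta$ and determinant $-\eta/\theta$. For $1<p<\infty$, let
$$
L_p(\theta):=\theta^p\quad(0\le\theta\le1),\qquad L_p(\theta):=\min_{\eta\in\mathbb R}\|M(\theta,\eta)\|_p^p\quad(\theta\ge1),
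$$
and let $\eta_p(\theta)$ be the minimizer. For example, $\eta_2(\theta)=\theta-1/\theta$ and $L_2(\theta)=2-\theta^{-2}$ for $\theta\ge1$.

\begin{theorem}\label{th:schatten}
Suppose that Assumption \ref{as:G} or \ref{as:B} holds, together with \eqref{regime}. For each fixed $p\in[1,\infty]$, the exact minimax error for the loss $\|\tilde\rho-\rho\|_p$ is $\cR_p$, where
$$
\cR_\infty:=\Delta,\qquad \cR_1:=2(r\Delta\wedge1),
$$
and, for $1<p<\infty$,
$$
\cR_p:=\Delta\max\Bigl\{\Bigl(\sum_{i=1}^rL_p(\theta_i)\Bigr)^{1/p}:\ \theta_i\ge0,\ \sum_{i=1}^r\theta_i=\frac1\Delta\Bigr\}.
$$
For $1<p<\infty$ it is attained by $\hat\rho_{\eta_p}$, which does not depend on $r$.
\end{theorem}

\begin{theorem}\label{th:bures}
Under the same conditions, let
$$
\cB:=\begin{cases}(r-1)\Delta+\dfrac{\Delta^2}{1-(r-1)\Delta},&r\Delta<1,\\[2mm]1,&r\Delta\ge1,\end{cases}
\qquad
\Lambda:=\begin{cases}\log(m/k),&r\ge2,\\ \log(m/\Delta^2),&r=1.\end{cases}
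$$
The exact minimax errors for $J(\rho,\tilde\rho)$, $H^2(\rho,\tilde\rho)$ and $K(\rho\|\tilde\rho)$ are, respectively,
$$
\cB,\qquad 2-2\sqrt{1-\cB},\qquad \cB\Lambda .
$$
\end{theorem}

\begin{remark}
For Pauli measurements, $\Delta=m/\sqrt n$. If $r=o(m)$, then the sample size needed for $\frac12\|\tilde\rho-\rho\|_1\le\eps$ is $(1+o(1))r^2m^2/\eps^2$. This holds for each fixed $\eps\in(0,1)$ and each fixed success probability in $(0,1)$.
\end{remark}

\begin{remark}
If $r\Delta\to0$, Lemma \ref{lem:L} below gives $\cR_p\sim(2r)^{1/p}\Delta$ for every $p$. If $\Delta\to0$, then
$$
\cR_2^2\sim(2\tau-\tau^3)\Delta,\qquad\tau:=r\Delta\wedge\sqrt{2/3}.
$$
Indeed, the least concave majorant of $L_2$ is linear on $[0,\sqrt{3/2}]$ and equals $L_2$ afterwards. Jensen's inequality gives the upper estimate, and $\lfloor\tau/\Delta\rfloor$ equal eigenvalues give the lower one. (Such envelopes were used for hard thresholding in \cite{GD14}.) Thus the minimax squared Hilbert--Schmidt error over all of $\cS_m$ is $\frac{4\sqrt6}9\Delta$ when $1/m\ll\Delta\ll1$.
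\end{remark}

\begin{remark}
Theorem \ref{th:bures} shows that the relative entropy error must contain a logarithm, which the lower bounds of order $r\Delta\wedge1$ quoted in \cite{XK} do not detect. It also shows that those bounds for $H^2$ and $K$ need the restriction $r\ge2$, since $\cB=\Delta^2$ for pure states.
\end{remark}

The proofs rest on two theorems, established in Sections \ref{sec:normal} and \ref{sec:hidden}. The first is a version of the spiked matrix phase transition \cite{BBP,Peche,BGN,Huang} for the matrix $Z$. It holds in operator norm, with no bound on the spikes and no separation between them.

\begin{theorem}\label{th:normal}
Suppose that $\Delta\le1$, $1\le d=o(m)$ and $\theta_{d+1}\to0$. There are numbers $\eps_m\to0$, $\eps_m>0$, such that the following holds w.h.p., uniformly in the eigenvectors of $\rho$. Let $\cI:=\{i\le d:\theta_i\ge1+\eps_m\}$ and, for $i\in\cI$,
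$$
s_i:=1/\theta_i,\qquad c_i:=\sqrt{1-s_i^2},\qquad z_i:=\theta_i+1/\theta_i .
$$
There are an orthonormal system $\{u_i:i\in\cI\}\cup\{y_i:i\le d\}$ and a matrix $Z_0\in\mathbb H_m$ such that
\begin{enumerate}
\item $v_i=c_iu_i+s_iy_i$ for $i\in\cI$, and $v_i=y_i$ for the other $i\le d$;
\item $\|Z_0\|_\infty\le2$, and $Z_0u_i=0$ for $i\in\cI$;
\item $Z':=Z_0+\sum_{i\in\cI}z_iu_iu_i^*$ satisfies $\|Z-Z'\|_\infty\le2\eps_m$.
\end{enumerate}
Moreover, $\|W\|_\infty\le2+o_P(1)$.
\end{theorem}

For $i\le d$ outside $\cI$, we put $u_i=0$, $c_i=0$ and $s_i=1$. On the exceptional event we put $y_i=v_i$. The second theorem says that no procedure can find the directions $y_i$.

\begin{theorem}\label{th:hidden}
Suppose that $\Delta\le1$, and that $\rho$ has a nonrandom spectrum, rank $d=o(m)$ and Haar distributed eigenvectors. Let $Q$ be a projection computed from the data, possibly with independent randomization, whose rank is at most a nonrandom $q=o(m)$. Then
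$$
\max_{i\le d}\E|Qy_i|^2\to0 .
$$
\end{theorem}

We first derive three lemmas for the upper bounds.

\begin{lemma}\label{lem:L}
For $1<p<\infty$, the function $\eta_p$ is a shrinker, $L_p$ is continuous, and
$$
(\theta\wedge1)^p\le L_p(\theta)\le\theta^p\wedge2,\qquad\lim_{\theta\to\infty}L_p(\theta)=2 .
$$
Consequently, $2^{-p}k\le(\cR_p/\Delta)^p\le2k$.
\end{lemma}

\begin{proof}
Let $\theta\ge1$. The objective is strictly convex and coercive in $\eta$, so the minimizer is unique and continuous in $\theta$. Clearly $\eta_p(1)=0$. The second column in \eqref{block} is a unit vector, so $L_p\ge1$. The choices $\eta=0$ and $\eta=\theta$ give the values $\theta^p$ and $2$. A negative $\eta$ is no better than $0$, since then $M(\theta,\eta)\succcurlyeq M(\theta,0)\succcurlyeq0$.

For $\eta\ge0$, write the eigenvalues as $x\ge0\ge-y$. Then $x-y=\theta-\eta$ and $xy=\eta/\theta$. If $\eta>\theta$, then $x^p+y^p\ge2(xy)^{p/2}>2$, so $\eta_p\le\theta$. At the minimizer $x^p+y^p\le2$, and hence $xy=1-(x-y)/\theta\to1$ as $\theta\to\infty$. This forces $x,y\to1$, so $L_p\to2$ and $\theta-\eta_p\to0$.

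The upper bound on $\cR_p$ follows from \eqref{eff}. For the lower bound, take $k$ values equal to $1/(k\Delta)\ge1/2$.
\end{proof}

In the setting of Theorem \ref{th:normal}, let
$$
T'_\eta:=f_\eta(Z')=\sum_{i\in\cI}\eta(\theta_i)u_iu_i^*,\qquad M_\eta:=\sum_{i\le d}\theta_iv_iv_i^*-T'_\eta .
$$
The matrix $M_\eta$ is an orthogonal direct sum. Its blocks are $M(\theta_i,\eta(\theta_i))$ in the bases $(u_i,y_i)$ for $i\in\cI$, and $\theta_iy_iy_i^*$ for the other $i\le d$. By Lemma \ref{lem:L} and \eqref{eff},
\begin{equation}\label{Mp}
\sum_{i\le d}L_p(\theta_i)\le\|M_{\eta_p}\|_p^p\le\sum_{i\le d}L_p(\theta_i)+o(k).
\end{equation}

\begin{lemma}\label{lem:shrink}
Assume \eqref{regime}, let $\rho\in\cS_{r,m}$, let $d$ be as in Theorem \ref{th:normal}, and fix a shrinker $\eta$. Then both $f_\eta(Z)$ and $\hat\rho_\eta/\Delta$ equal $T'_\eta+o_P(1)$. The matrix $D_\eta:=\Theta-\hat\rho_\eta/\Delta$ satisfies $\|D_\eta\|_\infty\le C$ and $\|D_\eta\|_1\le Ck$ w.h.p., and
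$$
\|D_\eta-M_\eta\|_p=o_P(k^{1/p}),\qquad1<p\le\infty .
$$
\end{lemma}

\begin{proof}
W.h.p.\ $Z,Z'\succcurlyeq-3I$, and then $\|(Z+4)^{-1}-(Z'+4)^{-1}\|_\infty\le2\eps_m$. On $[-3,\infty)$ the function $f_\eta(z)-z$ is continuous and has a limit at infinity. It is therefore a uniform limit of polynomials in $(z+4)^{-1}$. This gives $f_\eta(Z)=T'_\eta+o_P(1)$.

By \eqref{eff}, $0\le\tr\Theta-\tr T'_\eta\le Ck$. Thus $S:=\Delta T'_\eta+(1-\Delta\tr T'_\eta)I/m$ is a state, and $S/\Delta=f_\eta(Z)+o_P(1)$ because $k=o(m)$. Now \eqref{proj} gives $\hat\rho_\eta/\Delta=f_\eta(Z)+o_P(1)$.

Both $f_\eta(Z)-Z$ and $W$ are bounded w.h.p., hence so is $D_\eta$. The nuclear norm bound follows from \eqref{rank}. Finally, $D_\eta-M_\eta=o_P(1)$ since $\theta_{d+1}\to0$, while $\|M_\eta\|_1\le Ck$ by \eqref{block} and \eqref{eff}. The last assertion follows from $\|A\|_p^p\le\|A\|_1\|A\|_\infty^{p-1}$.
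\end{proof}

\begin{lemma}\label{lem:top}
Let $\Delta\le1$, let $\rho$ have rank $d=o(m)$, and let $i=i_m$ satisfy $\liminf\theta_i>1$. Let $\cM$ be the orthogonal complement of $\{v_j:j\le d,\ j\ne i\}$, and let $Z_\cM$ be the compression of $Z$ to $\cM$. Denote by $\hat z$ its largest eigenvalue, by $\hat u$ a corresponding unit eigenvector, and by $\Pi$ the projection onto $\cM\cap\hat u^\perp$. There is a constant $\kappa>0$ such that w.h.p.\ all other eigenvalues of $Z_\cM$ are at most $\hat z-\kappa\theta_i$. Moreover,
$$
|\langle v_i,\hat u\rangle|=c_i+o_P(1),\qquad|\theta_i\Pi v_i-y_i|=o_P(1).
$$
\end{lemma}

\begin{proof}
Choose $\kappa$ so that $z_i-2=(\theta_i-1)^2/\theta_i\ge2\kappa\theta_i$ for large $m$. By Theorem \ref{th:normal}, $u_i,y_i\in\cM$ and $|(Z_\cM-z_i)u_i|\le2\eps_m$. Since $Z_\cM$ is the sum of $\theta_iv_iv_i^*$ and a compression of $W$, its second eigenvalue is at most $2+o_P(1)$. These facts give the gap, and also $|\Pi u_i|\le2\eps_m/(\kappa\theta_i)$ w.h.p. Hence $|\langle u_i,\hat u\rangle|\to1$ and $\langle y_i,\hat u\rangle\to0$ in probability. It remains to use $\theta_iv_i=\theta_ic_iu_i+y_i$.
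\end{proof}

For the upper bounds it suffices to consider an arbitrary sequence $\rho\in\cS_{r,m}$. We apply Theorem \ref{th:normal} with $d=\lceil\sqrt{km}\rceil$. This is allowed, since $\theta_{d+1}=0$ if $k=r$, and $\theta_{d+1}\le1/(d\Delta)\le k/d\to0$ otherwise.

For the lower bounds we fix a spectrum of rank $d\le r\wedge3k$ and take Haar distributed eigenvectors. It suffices to show that an arbitrary sequence of estimators $\tilde\rho$ has the claimed loss w.h.p.\ under this prior. Put $P_Y:=\sum_{i\le d}y_iy_i^*$. The next lemma turns Theorem \ref{th:hidden} into a duality bound.

\begin{lemma}\label{lem:dual}
Under this prior, fix $p\in[1,\infty)$ and $\delta\in(0,1)$, and let $T:=\tilde\rho/\Delta$. There is a projection $\Gamma$ such that, w.h.p., either $\|\Theta-T\|_p^p>2k$, or
$$
\bigl|\langle\Gamma N\Gamma,\Theta-T\rangle-\langle N,\Theta\rangle\bigr|\le C\delta k\|N\|_\infty
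$$
for all $N\in\mathbb H_m$ with $P_Y^\perp NP_Y^\perp=0$. The constant $C$ does not depend on $\delta$.
\end{lemma}

\begin{proof}
Let $T_0:=\hat\rho_{\eta_2}/\Delta$, $D_0:=\Theta-T_0$ and $D:=T-T_0$. The matrix $D$ is computed from the data. By Lemma \ref{lem:shrink}, $T_0P_Y=o_P(1)$, and w.h.p.\ $\|D_0\|_\infty\le C$ and $\|D_0\|_p^p\le Ck$. We may therefore restrict attention to the event $\|D\|_p^p\le C_1k$, with $C_1$ large enough.

On this event, let $Q$ and $\Gamma$ be the spectral projections of $|D|$ for $(\delta,\infty)$ and $[0,1/\delta]$, respectively. Off this event, put $Q=\Gamma=0$. Since $\rank Q\le C_1k/\delta^p=o(m)$, Theorem \ref{th:hidden} gives $\|QP_Y\|_2^2=o_P(k)$. Hence
$$
\|D\Gamma P_Y\|_1\le\delta d+\delta^{-1}\sqrt d\,\|QP_Y\|_2\le3\delta k+o_P(k).
$$
Also $\|T_0P_Y\|_1=o_P(k)$. Since $\rank\Gamma^\perp\le C_1\delta k$, we have $\|\Gamma D_0\Gamma-D_0\|_1\le C\delta k$. Now write
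$$
\Gamma(\Theta-T)\Gamma-\Theta=(\Gamma D_0\Gamma-D_0)-T_0-D\Gamma .
$$
The identity $N=NP_Y+P_YNP_Y^\perp$ gives $|\langle N,A\rangle|\le2\|N\|_\infty\|AP_Y\|_1$ for Hermitian $A$. Applying this to $T_0$ and $D\Gamma$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:schatten}]
\emph{Upper bounds.} For $1<p<\infty$, Lemma \ref{lem:shrink} and \eqref{Mp} give
$$
\|\hat\rho_{\eta_p}-\rho\|_p\le\cR_p+o_P(k^{1/p}\Delta)=(1+o_P(1))\cR_p .
$$
For $p=\infty$, fix $\gamma>0$ and take $\eta(\theta)=\theta\min\{1,(\theta-1)/\gamma\}$. A block of $M_\eta$ with $\theta_i\ge1+\gamma$ has eigenvalues $\pm1$. Every other block is a difference of two positive semidefinite matrices of norm at most $1+\gamma$. Hence $\|\hat\rho_\eta-\rho\|_\infty\le(1+\gamma+o_P(1))\Delta$. By \eqref{rank}, the same estimator handles $p=1$.

\emph{Lower bound for $1<p<\infty$.} Take a maximizer in the definition of $\cR_p$. Merging two values in $(0,1/2]$ does not decrease $\sum L_p(\theta_i)$, so we may assume that at most one value lies in this interval. The rank is then at most $r\wedge(2/\Delta+1)\le3k$.

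Let $M:=M_{\eta_p}$ and $N:=|M|^{p-1}\operatorname{sign}(M)$. Then $N$ has the same block structure as $M$, and $\|N\|_\infty\le C$. The first order condition for $\eta_p$ says that $\langle Nu_i,u_i\rangle=0$. Thus $P_Y^\perp NP_Y^\perp=0$ and, with $1/p+1/p'=1$,
$$
\langle N,\Theta\rangle=\langle N,M\rangle=\|M\|_p^p=\|N\|_{p'}^{p'}.
$$
If $\|\Theta-T\|_p^p>2k$, we are done by Lemma \ref{lem:L}. Otherwise, Lemma \ref{lem:dual} and the inequalities of H\"older and Young give, w.h.p.,
$$
\|M\|_p^p-C\delta k\le\langle\Gamma N\Gamma,\Theta-T\rangle\le\frac1p\|\Theta-T\|_p^p+\frac1{p'}\|M\|_p^p .
$$
By \eqref{Mp}, $\|\Theta-T\|_p^p\ge(\cR_p/\Delta)^p-Cp\delta k$. Since $\delta$ is arbitrary and $(\cR_p/\Delta)^p\ge2^{-p}k$, the bound follows.

\emph{Lower bounds for $p=1,\infty$.} Take $d=k$ values equal to $\theta=1/(k\Delta)$, and write $c,s$ for the common values of $c_i,s_i$. Let
$$
N:=\sum_{i\le k}\bigl(c\,u_iy_i^*+c\,y_iu_i^*+2s\,y_iy_i^*\bigr).
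$$
The eigenvalues of $N-sI$ belong to $\{1,-1,-s\}$. Therefore $\Gamma N\Gamma-sI=\Gamma(N-sI)\Gamma-s\Gamma^\perp$ has norm at most $1$. Also $\langle N,\Theta\rangle=2k\theta s\ge2k(\theta\wedge1)=\cR_1/\Delta$. As $\tr(\Theta-T)=0$, Lemma \ref{lem:dual} shows that, w.h.p., either $\|\Theta-T\|_1>2k$ or
$$
\|\Theta-T\|_1\ge\langle\Gamma N\Gamma-sI,\Theta-T\rangle\ge\cR_1/\Delta-C\delta k .
$$
Since $k\le\cR_1/\Delta\le2k$, this settles $p=1$. For $p=\infty$, apply this result to the subclass $\cS_{1,m}$ and use \eqref{rank} with $r=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bures}]
Since $H^2=2J/(1+\sqrt{1-J})$, it is enough to treat $J$ and $K$. Let $b(\theta):=\theta\wedge\theta^{-1}$. Then
\begin{equation}\label{Bmax}
\cB=\Delta\max\Bigl\{\sum_{i=1}^rb(\theta_i):\ \theta_i\ge0,\ \sum_{i=1}^r\theta_i=1/\Delta\Bigr\}\le k\Delta .
\end{equation}
For $r\Delta\ge1$, equal values attain the maximum. For $r\Delta<1$, a value below $1$ can be raised at the expense of a value above $1$, which increases the sum. So all values are at least $1$ at the maximum, and by convexity of $1/\theta$ we may take $r-1$ of them equal to $1$. This proves \eqref{Bmax}. Merging small values as before, we find a maximizer of rank at most $3k$.

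If $r\ge2$, then $\cB\ge(r-1)\Delta\wedge1\ge k\Delta/2$. Passing to subsequences, we may assume that one of two cases occurs:
\begin{itemize}
\item[(a)] $k\Delta\le C\cB$ and $\Lambda=\log(m/k)+O(1)$;
\item[(b)] $r=1$ and $\Delta\to0$.
\end{itemize}

\emph{Upper bounds in case (a).} Fix $\gamma\in(0,1)$, and let $\eta(\theta)=(\theta-1/\theta-\gamma)_+$ and $T:=f_\eta(Z)$. The support projection $\hat P$ of $T$ is the spectral projection of $Z$ for $(\sqrt{4+\gamma^2},\infty)$. By Theorem \ref{th:normal} and Weyl's inequality, $\rank\hat P\le|\cI|\le k$ w.h.p. Put $T'':=\sum_{i\in\cI}\theta_ic_i^2u_iu_i^*$. Lemma \ref{lem:shrink} gives $\|T-T''\|_\infty\le\gamma+o_P(1)$, so $\|T-T''\|_1\le3\gamma k$ w.h.p. By \eqref{bures},
$$
H^2(\Theta,T'')\le\sum_{i\in\cI}\theta_i|v_i-c_iu_i|^2+\sum_{i\notin\cI}\theta_i=\sum_ib(\theta_i)+o(k).
$$
The triangle inequality and \eqref{Bmax} now give, w.h.p.,
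\begin{equation}\label{Hup}
H^2(\rho,\Delta T)\le(1+C\sqrt\gamma)\cB ,
\end{equation}
with $C$ independent of $\gamma$. Write $\Delta T=tS$ with $t\ge0$ and $S\in\cS_m$. The left side of \eqref{Hup} equals $1+t-2\sqrt tF(\rho,S)\ge J(\rho,S)$. This proves the bound for $J$.

For relative entropy, let
$$
\Sigma_1:=Z\hat P+6I,\qquad\Sigma:=(Z+6I)\hat P+\frac{6k}m\hat P^\perp,\qquad\tilde\rho:=\frac{\Sigma}{\tr\Sigma}.
$$
W.h.p.\ $\|W\|_\infty\le3$, so that $\Theta\preccurlyeq Z+3I\preccurlyeq\Sigma_1$ and $\tr\Sigma\le1/\Delta+15k$. Operator monotonicity of the logarithm gives $\tr\rho(\log\Theta-\log\Sigma_1)\le0$. Also, $\log\Sigma_1-\log\Sigma=\log(m/k)\hat P^\perp$. Therefore
$$
K(\rho\|\tilde\rho)=\tr\rho(\log\Theta-\log\Sigma)+\log(\Delta\tr\Sigma)\le\tr(\rho\hat P^\perp)\log(m/k)+15k\Delta .
$$
Multiplying $M-N$ in \eqref{bures} by $\hat P^\perp$ shows that $\tr(\rho\hat P^\perp)\le H^2(\rho,\Delta T)$. By \eqref{Hup}, $K(\rho\|\tilde\rho)\le(1+C\sqrt\gamma+o(1))\cB\Lambda$ w.h.p.

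\emph{Upper bounds in case (b).} Lemma \ref{lem:top} applies with $\cM=\mathbb C^m$, so $\hat u$ is computed from the data. It gives $J(\rho,\hat u\hat u^*)=|\Pi v_1|^2=(1+o_P(1))\Delta^2$. For $\tilde\rho=(1-\Delta^2)\hat u\hat u^*+\Delta^2I/m$,
$$
K(\rho\|\tilde\rho)\le-\log(1-\Delta^2)+|\Pi v_1|^2\Lambda=(1+o_P(1))\Delta^2\Lambda .
$$

\emph{Lower bounds.} Use a maximizer in \eqref{Bmax} of rank $d\le3k$. Put $\beta:=\cB\Lambda^2/m$. Let $Q$ be the spectral projection of $\tilde\rho$ for $(\beta,\infty)$ if its rank is at most $d+m/\Lambda$, and let $Q=0$ otherwise. Since $\Lambda\to\infty$, Theorem \ref{th:hidden} applies to $Q$.

If $J(\rho,\tilde\rho)>\cB\Lambda$, both lower bounds hold, because $K\ge J$. Otherwise, \eqref{measure} shows that the compression of $\tilde\rho$ to the kernel of $\rho$ has trace at most $\cB\Lambda$. By interlacing, $\tilde\rho$ then has at most $d+m/\Lambda$ eigenvalues above $\beta$. So we may assume that $Q$ is the spectral projection. Let $a:=\tr(\rho Q^\perp)$.

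In case (a), use $|Q^\perp v_i|\ge|\langle v_i,Q^\perp y_i\rangle|\ge s_i-|Qy_i|$, together with $\theta_is_i^2\ge b(\theta_i)$ and $\theta_is_i\le2$. This gives
$$
a=\Delta\sum_{i\le d}\theta_i|Q^\perp v_i|^2\ge\cB-4\Delta\sum_{i\le d}|Qy_i|=(1-o_P(1))\cB .
$$
Let $P$ be the projection onto the span of $Q^\perp v_1,\dots,Q^\perp v_d$. Then $\tr(\rho P)=a$, whereas
$$
a':=\tr(\tilde\rho P)\le d\beta\le3\cB\Lambda^2k/m=o(\cB).
$$
By \eqref{measure},
$$
J\ge a-2\sqrt{aa'}-a'\ge(1-o_P(1))\cB,\qquad K\ge a\log(a/a')-a\ge(1-o_P(1))\cB\Lambda .
$$

In case (b), let $Q_1$ be the projection onto the span of $\hat u$ and the range of $Q$. Lemma \ref{lem:top} and Theorem \ref{th:hidden}, applied to $Q_1$, give
$$
a\ge|Q_1^\perp v_1|^2=|Q_1^\perp\Pi v_1|^2=(1+o_P(1))\Delta^2 .
$$
Since $\rho$ is pure, $J\ge(1-\beta)a$ and $K\ge a\log(1/\beta)$. Here $\beta=\Lambda^2e^{-\Lambda}$, and both bounds follow.
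\end{proof}

The last result of this section shows that the estimator of \cite{XK} has to be changed in order to attain these constants. A related computation for the covariant measurement is in \cite{AKG}.

\begin{proposition}\label{prop:check}
Assume \eqref{regime} and $r\Delta\to0$, and let $\rho$ have $r$ eigenvalues equal to $1/r$. Then, for $p=1$ and $p=\infty$,
$$
\|\check\rho-\rho\|_p=(1+\sqrt2+o_P(1))\cR_p .
$$
\end{proposition}

\begin{proof}
Put $\theta=1/(r\Delta)\to\infty$. By \cite[Section 4]{XK}, $\check\rho=\Delta(Z-t)_+$, where $t$ solves $\tr(Z-t)_+=r\theta$. By Theorem \ref{th:normal}, $r$ eigenvalues of $Z$ equal $\theta+o_P(1)$, and the others are at most $2+o_P(1)$. Hence $t\le2+o_P(1)$.

Fix $\delta>0$ and let $d'=\lceil\sqrt{rm}\rceil$. Apply Lemma \ref{lem:noise} below to an isometry with $d'$ columns and to $\varphi(x)=(x-2+\delta)_+$. It shows that $\rank\varphi(W)\ge d'$ w.h.p. As $Z\succcurlyeq W$ and $d'/r\to\infty$, we get, w.h.p.,
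$$
\tr(Z-2+2\delta)_+\ge r(\theta-2)+(d'-r)\delta>r\theta .
$$
Thus $t\to2$ in probability, and $\check\rho/\Delta=f_\eta(Z)+o_P(1)$ for the shrinker $\eta(x)=x+1/x-2$. By Lemma \ref{lem:shrink}, $(\rho-\check\rho)/\Delta=M_\eta+o_P(1)$. The $r$ blocks of $M_\eta$ have trace $2+o(1)$ and determinant $-1+o(1)$, so their eigenvalues tend to $1\pm\sqrt2$. This proves the claim for $p=\infty$. Since $\rho-\check\rho$ has at most $r$ positive eigenvalues, \eqref{rank} gives it for $p=1$.
\end{proof}

\section{Proof of Theorem \ref{th:normal}}\label{sec:normal}

Let $\mu_{\rm sc}$ be the semicircle law on $[-2,2]$. For $z>2$, put
$$
g(z):=\int\frac{d\mu_{\rm sc}(x)}{z-x}=\frac{z-\sqrt{z^2-4}}2<1 .
$$

\begin{lemma}\label{lem:noise}
Let $\Delta\le1$. Let $\rho\in\cS_m$ and an $m\times d$ isometry $V$ be nonrandom, with $d=o(m)$. Then $\|W\|_\infty\le2+o_P(1)$ and, for every continuous function $\varphi$ on $\mathbb R$,
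\begin{equation}\label{iso}
V^*\varphi(W)V=\Bigl(\int\varphi\,d\mu_{\rm sc}\Bigr)I_d+o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $G$ be an independent GUE matrix, normalized by $\E\langle G,A\rangle^2=\|A\|_2^2/m$. Its parameters in Theorem \ref{th:BvH} are $\nu=1$ and $\nu_*=m^{-1/2}$. Its norm tends to $2$ and its spectral distribution tends to $\mu_{\rm sc}$ \cite{AGZ}. Condition on its eigenvalues, assuming $\|G\|_\infty\le3$. By unitary invariance and concentration on the sphere, for a fixed unit vector $x$,
$$
\PP\bigl\{|\langle\varphi(G)x,x\rangle-m^{-1}\tr\varphi(G)|>t\bigr\}\le2e^{-c_\varphi mt^2}.
$$
A union bound over a $1/4$-net of at most $9^{2d}$ unit vectors in the range of $V$ proves \eqref{iso} for $G$.

We next find $W'=W+o_P(1)$ as in Theorem \ref{th:BvH}, with the covariance of $G$ and with $R\le C\sqrt{\log m/m}$. Under Assumption \ref{as:B},
$$
W=\frac{\sqrt m}{U\sqrt n}\sum_{t=1}^n\Bigl(Y_tX_t-\frac{\rho}{m^2}\Bigr),\qquad\E\langle W,A\rangle^2=\frac{\|A\|_2^2}m-\frac{\langle\rho,A\rangle^2}{U^2m^3}.
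$$
Each summand has norm at most $2\Delta/m$. We obtain $W'$ by adding $\pm\rho/(Um^{3/2})$ with an independent fair sign. This term has norm at most $1/m$.

Under Assumption \ref{as:G}, \eqref{design} shows that w.h.p.\ $W$ is within $C(\omega+\Delta\omega^2)=o(1)$ of $\sqrt{m/n}\sum_t(\xi_t/\sigma)X_t$. Set $\xi_t/\sigma$ to zero when its modulus exceeds $2\sqrt{\log n}$, which w.h.p.\ changes nothing. Then rescale by a factor $1+o(1)$ to restore unit variance. The resulting matrix $W'$ has the required covariance. Since $n\ge U^2m^2\ge m$, it has $R^2\le9U^2m\log n/n\le18\log m/m$.

In both cases Theorem \ref{th:BvH} gives $\|W'\|_\infty=2+o_P(1)$. In particular, the rescaling above is negligible. By polynomial approximation of $\varphi$, it suffices to prove \eqref{iso} for $W'$. We work on the event $\|W'\|_\infty,\|G\|_\infty\le3$.

Fix $z\ge5$. Apply Theorem \ref{th:BvH} with $A=\tau VV^*$ for $\tau$ in a finite grid, and use Weyl's inequality between grid points. It follows that $\spec(W'+\tau VV^*)$ and $\spec(G+\tau VV^*)$ are at Hausdorff distance $o_P(1)$, uniformly in $\tau\in[z-3,z+3]$. For Hermitian $B$, $x>\|B\|_\infty$ and $\tau>0$, we have
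$$
x\in\spec(B+\tau VV^*)\iff1/\tau\in\spec\bigl(V^*(x-B)^{-1}V\bigr).
$$
Every eigenvalue of $V^*(z-W')^{-1}V$ equals $1/\tau$ for some $\tau\in[z-3,z+3]$. It is therefore an eigenvalue of $V^*(z'-G)^{-1}V$ for some $z'=z+o_P(1)$. So it equals $g(z)+o_P(1)$, uniformly over the eigenvalues. This proves \eqref{iso} for the functions $(z-x)^{-1}$, $z\ge5$, whose linear span is dense in $C[-3,3]$.
\end{proof}

We build the vectors $u_i$ from a block tridiagonal form of $W$, a device used for Gaussian spiked matrices in \cite{BV}.

\begin{proof}[Proof of Theorem \ref{th:normal}]
We prove the statement with a fixed $\eps\in(0,1)$ in place of $\eps_m$, for an arbitrary sequence of eigenvectors. This gives uniformity in the eigenvectors, and a diagonal argument then gives $\eps_m\to0$. Put $\delta:=\eps^2/20$ and $V:=(v_1,\dots,v_d)$, and let $L$ be a large fixed integer.

Let $\mathsf p_l$ be the orthonormal polynomials of $\mu_{\rm sc}$. They satisfy $\mathsf p_{-1}=0$, $\mathsf p_0=1$ and $x\mathsf p_l=\mathsf p_{l-1}+\mathsf p_{l+1}$. By Lemma \ref{lem:noise},
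$$
(\mathsf p_l(W)V)^*(\mathsf p_j(W)V)=\mathbf 1_{\{l=j\}}I_d+o_P(1).
$$
Orthogonalize these blocks in turn, by projecting off the previous ones and taking the isometric polar factor. W.h.p.\ this yields isometries $V_0=V,V_1,\dots,V_{L+1}$ with orthogonal ranges and $V_l=\mathsf p_l(W)V+o_P(1)$. With $V_{-1}=0$,
\begin{equation}\label{jacobi}
WV_l=V_{l-1}+V_{l+1}+o_P(1),\qquad0\le l\le L .
\end{equation}
Let $v_i^l$ be the $i$-th column of $V_l$. For $i\in\cI$, put $a_i:=c_i(1-s_i^{2L})^{-1/2}$ and
$$
w_i:=a_i\sum_{l=1}^Ls_i^{l-1}v_i^l,\qquad u_i:=c_iv_i+s_iw_i,\qquad y_i:=s_iv_i-c_iw_i .
$$
Put $y_i:=v_i$ for the other $i\le d$. The $w_i$ are orthonormal and orthogonal to the range of $V$. So we have an orthonormal system with property 1.

Substitution in \eqref{jacobi} gives $Wu_i=w_i+s_iu_i+e_i+e_i'$, where the matrix with columns $e_i'$ is $o_P(1)$ and
$$
e_i=(a_i-c_i)(s_iv_i^0-v_i^1)+a_is_i^L(v_i^{L+1}-s_iv_i^L).
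$$
The $e_i$ are mutually orthogonal. Since $s_i\le1/(1+\eps)$, we can choose $L=L(\eps)$ so that $|e_i|\le\delta$ for all $i\in\cI$.

Define $\Theta'$ from $\Theta$ as follows: keep $\theta_i$ for $i\in\cI$, replace it by $\theta_i\wedge1$ for the other $i\le d$, and replace it by $0$ for $i>d$. For large $m$, $\|\Theta-\Theta'\|_\infty\le\eps$. Moreover, $\Theta'u_i=\theta_iu_i-w_i$ for $i\in\cI$. Let $Z_1:=\Theta'+W$, let $\cU$ have columns $u_i$, $i\in\cI$, and let $D:=\operatorname{diag}(z_i)$. Then $\|Z_1\cU-\cU D\|_\infty\le2\delta$ w.h.p. With $P:=\cU\cU^*$, it follows that
$$
Z_2:=\cU D\cU^*+P^\perp Z_1P^\perp\qquad\text{satisfies}\qquad\|Z_1-Z_2\|_\infty\le4\delta .
$$

It remains to bound the spectrum of $P^\perp Z_1P^\perp$. Since $g(2+\delta)<1$, Lemma \ref{lem:noise} gives, w.h.p., $\|W\|_\infty<2+\delta/2$ and $V^*(2+\delta-W)^{-1}V\preccurlyeq I_d$. Hence $W+VV^*\preccurlyeq(2+\delta)I$. We also have $Z_1-\sum_{i\in\cI}\theta_iv_iv_i^*\preccurlyeq W+VV^*$. So at most $|\cI|$ eigenvalues of $Z_2$ exceed $2+5\delta$. The block $\cU D\cU^*$ accounts for all of them, because $z_i\ge2+\eps^2/2>2+5\delta$. Therefore $P^\perp Z_1P^\perp\preccurlyeq(2+5\delta)I$. In the other direction, $Z_1\succcurlyeq W\succcurlyeq-(2+\delta)I$.

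Let $Z_0$ be obtained from $P^\perp Z_1P^\perp$ by truncating its eigenvalues to $[-2,2]$. Then property 2 holds, and $\|Z-Z'\|_\infty\le\eps+9\delta\le2\eps$.
\end{proof}

\section{Proof of Theorem \ref{th:hidden}}\label{sec:hidden}

Since $|Qy_i|\le1$, it suffices to show that $|Qy_i|\to0$ in probability for every sequence $i=i_m\le d$. Write $v=v_i$ and $\theta=\theta_i$. Let $\cF$ be the $\sigma$-algebra generated by $\{v_j:j\le d,\ j\ne i\}$, and let $\E_\cF$ denote the conditional expectation. Given $\cF$, the vector $v$ is uniform on the unit sphere of the space $\cM$ of Lemma \ref{lem:top}. We will integrate by parts on this sphere, as in the proof of the van Trees inequality \cite{GL}, but along a vector field that depends on the data.

We first compute the score. Let $\mu(X):=\langle\rho,X\rangle$ and
$$
\psi_t:=Y_t-\mu(X_t)\quad\text{(Gaussian noise)},\qquad\psi_t:=\frac{Y_t-\mu(X_t)}{1-\mu(X_t)^2/U^2}\quad\text{(binary response)}.
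$$
In the binary case we put $\psi_t=0$ if $|\mu(X_t)|=U$. Then $v$ is an eigenvector of $X_t$, so such terms contribute nothing below. Let
$$
\Psi:=\frac{m^2}{n\Delta}\sum_{t=1}^n\psi_tX_t .
$$
Given $\cF$, the likelihood $p_v$ of the data is a smooth nonnegative function of $v$. The derivative of $\mu(X_t)$ in a direction $\phi\perp v$ is $2\theta\Delta\operatorname{Re}\langle X_tv,\phi\rangle$. Since $n\Delta^2=\sigma^2m^3$, wherever $p_v>0$ we have
\begin{equation}\label{score}
\partial_\phi\log p_v=2m\theta\operatorname{Re}\langle\Psi v,\phi\rangle .
\end{equation}
The next lemma allows us to replace $\Psi$ by $W$. It is in the spirit of the channel universality principle of \cite{LKZ}.

\begin{lemma}\label{lem:score}
$\zeta^2:=\E_\cF|(I-vv^*)(\Psi-W)v|^2\to0$ in probability.
\end{lemma}

\begin{proof}
Given $\rho$, the matrix $\Psi-W$ is the centered version of $\frac{m^2}{n\Delta}\sum_t(\psi_t-Y_t)X_t$. Hence
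$$
\zeta^2\le\frac m{\sigma^2}\,\E_\cF\bigl[(\psi_1-Y_1)^2\,|(I-vv^*)X_1v|^2\bigr].
$$
Let $\mu_j:=\mu(E_j)$, so that $\sum_j\mu_j^2\le1$. For Gaussian noise, the right side is at most $U^2/(\sigma^2m)\to0$.

For a binary response, put $A_j:=E_j/U$, $\alpha_j:=\mu_j/U$ and $b_j:=\langle A_jv,v\rangle$. If $|\alpha_j|<1$, a direct computation gives $\E[(\psi_1-Y_1)^2|\rho,X_1=E_j]=\mu_j^2/(1-\alpha_j^2)$. Also $|(I-vv^*)A_jv|^2\le1-b_j^2$. Thus
$$
\zeta^2\le\frac1m\E_\cF\sum_j\mu_j^2h_j,\qquad h_j:=\frac{1-b_j^2}{1-\alpha_j^2},
$$
with $h_j:=0$ if $|\alpha_j|=1$. Write $\rho=\lambda vv^*+(1-\lambda)\rho'$, where $\lambda=\theta\Delta$ and $\rho'$ is an $\cF$-measurable state. Let $\alpha_j':=\langle\rho',A_j\rangle$. By concavity,
$$
1-\alpha_j^2\ge\lambda(1-b_j^2)+(1-\lambda)(1-\alpha_j'^2).
$$
If $\lambda\ge1/2$, then $h_j\le2$ and $\zeta^2\le2/m$.

Suppose that $\lambda<1/2$, and let $t_j:=m^{-1}\tr A_j$. Concentration on the sphere and a union bound over $j$ and the eigenvectors of $\rho'$ give $\max_j|\alpha_j'-t_j|\le1/20$ w.h.p. On this $\cF$-measurable event, $h_j\le6$ whenever $|t_j|\le3/4$. Since $\sum_jt_j^2=1/(U^2m)\le1$, at most one index $j$ remains.

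For that index we may assume, changing the sign of $A_j$ if necessary, that $t_j>3/4$. Let $B:=I-A_j\succcurlyeq0$. If $B=0$, then $h_j=0$. Otherwise $h_j\le4\langle Bv,v\rangle/\langle B,\rho'\rangle$, so for large $m$
$$
\E_\cF h_j\le8/\tau,\qquad\tau:=m\langle B,\rho'\rangle/\tr B .
$$
The variable $\tau$ is a convex combination, with nonrandom weights, of variables $m|\langle v_l,e\rangle|^2$, where $e$ runs over an eigenbasis of $B$. Each of these has a density bounded by $1$. Jensen's inequality gives $\E\tau^{-1/2}\le3$, so $1/\tau=O_P(1)$. Hence $\zeta^2=O_P(1/m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hidden}]
Passing to subsequences, we may assume that $\theta\to\theta_\infty\in[0,\infty]$.

\emph{The case $\theta_\infty>1$.} We use the notation of Lemma \ref{lem:top}. The objects $Z_\cM,\hat z,\hat u,\Pi$ are determined by the data and $\cF$. So is the event $\Omega$ that the gap below $\hat z$ is at least $\kappa\theta$. On $\Omega$ define
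$$
A:=\theta(\hat z-Z_\cM)^{-1}\Pi Q\Pi,
$$
where the inverse is taken on the range of $\Pi$. Off $\Omega$, put $A:=0$. Then $\rank A\le q$ and $|Ax|\le\kappa^{-1}|Q\Pi x|$ for all $x$. Consider the vector field
$$
\phi(v):=|\langle v,\hat u\rangle|^2Av-\langle Av,v\rangle\langle v,\hat u\rangle\hat u .
$$
It takes values in $\cM$ and satisfies $\langle\phi(v),v\rangle=0$, so it is tangent to the sphere. For fixed data, $\phi$ is a cubic map with values in a real subspace of dimension at most $2(q+1)$. Its differential has norm at most $6/\kappa$ on the unit sphere. The divergence on the sphere is the trace of this differential compressed to the tangent space, so
\begin{equation}\label{div}
|\operatorname{div}\phi|\le12(q+1)/\kappa .
\end{equation}

For fixed data, the integral of $\operatorname{div}(p_v\phi)$ over the sphere vanishes. The gradient of $p_v$ is zero wherever $p_v=0$, since these points are minima. Integrating over the data and using \eqref{score}, we obtain
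\begin{equation}\label{ibp}
\E_\cF\operatorname{div}\phi+2m\theta\,\E_\cF\operatorname{Re}\langle\Psi v,\phi\rangle=0 .
\end{equation}
Let $\chi:=\theta\,|\langle v,\hat u\rangle|\,|Q\Pi v|\,\mathbf 1_\Omega$. Then $\theta|\phi|\le2\chi/\kappa$. Since $Wv=Zv-\theta v$, $\phi\in\cM\cap v^\perp$ and $(Z_\cM-\hat z)\hat u=0$, we also have
$$
\theta\langle Wv,\phi\rangle=\theta\langle v,(Z_\cM-\hat z)\phi\rangle=-\chi^2 .
$$
Write $\Psi=W+(\Psi-W)$ in \eqref{ibp}. By \eqref{div} and the Cauchy--Schwarz inequality,
$$
\E_\cF\chi^2\le\frac{6(q+1)}{\kappa m}+\frac{2\zeta}\kappa(\E_\cF\chi^2)^{1/2},
\qquad\text{whence}\qquad
\E_\cF\chi^2\le\frac{12(q+1)}{\kappa m}+\frac{4\zeta^2}{\kappa^2}.
$$
Lemma \ref{lem:score} now gives $\chi\to0$ in probability. By Lemma \ref{lem:top}, $\Omega$ holds w.h.p., $|\langle v,\hat u\rangle|$ is bounded away from zero w.h.p., and $\theta|Q\Pi v|=|Qy_i|+o_P(1)$. Hence $|Qy_i|\to0$ in probability.

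\emph{The case $\theta_\infty\le1$.} Here $|y_i-v|\to0$, so it suffices to bound $|Qv|$. Fix $\delta>0$ and extend the sample to size $n'=\lceil n(1+\delta)^2/\theta^2\rceil\ge n$. The extended experiment satisfies the same assumptions, its $i$-th normalized eigenvalue tends to $1+\delta$, and $Q$ is a function of its data. Theorem \ref{th:normal} and the first case, applied to this experiment, give $v=c'u'+s'y'$ with $|Qy'|=o_P(1)$. Therefore
$$
|Qv|\le\sqrt{1-(1+\delta)^{-2}}+o_P(1).
$$
Since $\delta$ is arbitrary, the proof is complete.
\end{proof}

\section{Comments on computation and scope}

Like $\check\rho$, each estimator above needs only one eigendecomposition of $\hat Z$, so the operation count $O((n+m)m^2)$ of \cite{XK} is unchanged. For $p=2$, one replaces every eigenvalue $x>2\Delta$ of $\hat Z$ by $\sqrt{x^2-4\Delta^2}$, sets the others to zero, and projects the resulting vector onto the simplex. For other $p\in(1,\infty)$, each eigenvalue above $2\Delta$ requires a convex minimization in one variable. The estimators for $p=1,\infty$ and for case (a) of Theorem \ref{th:bures} have a parameter $\gamma$. They are within a factor $1+O(\sqrt\gamma)$ of the optimum, and they attain it if $\gamma\to0$ slowly enough. The rank bound is used only for relative entropy and for pure states in Theorem \ref{th:bures}.

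Our results have three limitations relative to \cite{XK}. They are asymptotic in $m$, whereas the bounds of \cite{XK} hold in every dimension. In the Gaussian model we need $\sigma$ to be known and $\sigma\gg U\sqrt{\log m/m}$, instead of $\sigma\ge U/\sqrt m$; no such condition arises for Pauli measurements or bounded responses. Finally, we do not determine the constants when $k$ is proportional to $m$, where the signal changes the bulk of the spectrum of $\hat Z$.

\end{document}
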